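\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{cnd}{Condition}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\err}{\mathrm{err}}

\title{Size-Independent Distributed Attitude Estimation on $SO(3)$ over Bounded-Degree Networks of Growth Exponent Greater than One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately $N$ rigid bodies can estimate their attitudes, up to a common constant rotation, from angular velocity and relative attitude measurements corrupted by independent isotropic white noises of intensities $q$ and $r$. The interaction graph is known, connected and of bounded degree, and communication is exact and synchronous. First, we design a hybrid distributed observer that stores a polylogarithmic number of $3\times3$ matrices per agent. Suppose that every ball of radius $\rho$ contains at least $\min\{N,c\rho^D\}$ agents, for some $D>1$. Then, after an acquisition time sublinear in $N$, the mean-square error of every agent at time $t$ is $O(\sqrt{qr}+qt/N)$, for all motions and all initial attitudes. This covers square grids and complete binary trees, and involves no linearization. Next, we prove that no estimator, even a centralized one, improves on this order until the error saturates. The condition $D>1$ cannot be weakened to $D=1$: on a chain, the worst-case error is at least of order $\min\{1,\sqrt{qr}\log N\}$. Finally, under the same growth condition, one agent that knows its own attitude keeps the error of all agents at $O(\sqrt{qr})$ indefinitely.
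\end{abstract}

\section{Introduction}
Satellites, aerial vehicles or cameras can act as a group only if they express directions in the same frame. Without an external reference, this frame has to be built from gyros and from relative attitudes between neighbors. Distributed schemes for this purpose include gradient methods \cite{Tron} and linear consensus on matrices followed by orthonormalization \cite{Lee}. Boughellaba and Tayebi \cite{BT} considered moving agents connected by a tree. Their hybrid observer recovers all attitudes, up to a common constant rotation, from every initial condition. Hybrid feedback has since also given global pose synchronization over trees \cite{Lin}.

These convergence guarantees concern exact measurements and a network of fixed size. With real sensors, errors accumulate along paths, so distant agents disagree. Recent simulations of aerial swarms show this effect \cite{MAV}. Moreover, the common rotation does not stay constant. This raises a question about the problem of \cite{BT} itself: can an arbitrarily large network, and in particular a tree, hold an accurate common frame with sensors of fixed quality, and for how long?

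The known scaling laws are discouraging. In static linear estimation from relative measurements, the optimal variance is an effective resistance. It grows linearly with distance on trees, grows logarithmically on planar grids, and is bounded in dimension three \cite{BH}. The same dependence on dimension limits static and first-order dynamic local feedback on lattices \cite{Bamieh,Tegling}. For static estimation on compact groups, Abbe, Massouli\'e, Montanari, Sly and Srivastava \cite{Abbe} proved that distant relative orientations can be recovered at low noise on grids of dimension at least three, and cannot be recovered for $SO(2)$ on the planar grid; see also \cite{GS}. For moving robots, linearized analysis gives the long-run drift of a fixed team \cite{MR}. It does not control the nonlinear errors as the team grows.

In this paper we show that, for agents with noisy gyros and arbitrary unknown motions, the critical growth exponent is one. Let $q$ and $r$ be the intensities of the white noises on the gyros and on the relative attitudes. For known connected graphs of bounded degree, with exact synchronous communication, we obtain the following results.
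\begin{enumerate}
\item If balls of radius $\rho$ grow uniformly at least like $\rho^D$ with $D>1$, a hybrid distributed observer achieves the mean-square error $O(\sqrt{qr}+qt/N)$ at every agent, after an acquisition time sublinear in $N$ (Theorem \ref{th:main}). It uses only the edges of a spanning tree and polylogarithmic memory per agent. Without the growth condition, it achieves $O(N^\eta\sqrt{qr}+qt/N)$ for any fixed $\eta>0$, after a longer acquisition time.
\item Under the growth condition, $\min\{1,\sqrt{qr}+qt/N\}$ is the optimal order among all estimators. On chains and rings, every estimator has a worst-case error at least of order $\min\{1,\sqrt{qr}\log N\}$ (Theorem \ref{th:lower} and Corollary \ref{cor}).
\item Under the growth condition, the relative attitude of any two agents can be kept accurate to $O(\sqrt{qr})$ in mean square at all times after acquisition. The same holds for all absolute attitudes if one agent knows its own (Theorem \ref{th:app}).
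\end{enumerate}
To our knowledge, no size-independent accuracy guarantee was previously available for attitude estimation on trees.

The closest earlier work is \cite{Abbe}. From it we take the idea of averaging products of measurements along random paths, and of bounding the variance by the overlap of two independent paths. That work uses the unpredictable paths of Benjamini, Pemantle and Peres \cite{BPP}; see also \cite{HM}. If time is viewed as a third coordinate, it already points to bounded error on a square grid. Those paths rely on the lattice structure, whereas in a tree all routes between two agents share the same edges. Our main new ingredient is a random walk with few self-encounters on any tree of growth exponent greater than one. It also spreads evenly enough to give the optimal drift $q/N$, and it is Markov on a small lifted state space, in the spirit of \cite{CLP}, which makes the observer recursive and local.

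Sections \ref{s2} and \ref{s3} set up the notation and the problem. Section \ref{s4} designs and analyzes the observer. Section \ref{s5} proves the lower bounds, Section \ref{s6} treats unbounded horizons, and Section \ref{s7} concludes.

\section{Preliminaries}\label{s2}
\subsection{Notations}
We write $I$ for the $3\times3$ identity, $\|\cdot\|_F$ for the Frobenius norm, and $[x]^\times y=x\times y$ for $x,y\in\mathbb R^3$. The distance from $R\in SO(3)$ to the identity is measured by
\[
|R|_I^2:=\tfrac14\operatorname{tr}(I-R)=\tfrac18\|I-R\|_F^2\in[0,1].
\]
For a rotation by an angle $\vartheta$, it equals $\sin^2(\vartheta/2)$.

For $X\in\mathbb R^{3\times3}$, let $\Pi(X)$ be a rotation nearest to $X$ in the Frobenius norm, selected measurably. Nearest rotations are the maximizers of $\operatorname{tr}(R^\top X)$. Hence $U\Pi(X)U'$ is nearest to $UXU'/p$ whenever $U,U'\in SO(3)$ and $p>0$. The triangle inequality then gives
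\begin{equation}\label{proj}
\|U\Pi(X)U'-I\|_F\le 2\|UXU'/p-I\|_F .
\end{equation}

\subsection{Graph Theory}
The agents are the vertices of an undirected graph $\G=(\V,\mathcal E)$ with $N=|\V|\ge2$. The neighbors of $i$ form the set $\mathcal N_i$, the graph distance is $d$, and $\Bl(i,\rho):=\{j:d(i,j)\le\rho\}$. Balls in a spanning tree $\Tr$ are written $\Bl_\Tr$. For $f:\V\to\mathbb R$, we set $\|f\|^2:=\sum_vf(v)^2$.

In a rooted tree, the depth of a vertex is its distance to the root, and \emph{up} means toward the root. Every vertex counts as its own descendant. A \emph{vertical path} joins a vertex to one of its descendants. The \emph{root of a subtree} is its vertex of least depth.

\section{Problem Statement}\label{s3}
As in \cite{BT}, the attitudes obey
\[
\dot R_i=R_i[\omega_i]^\times,\qquad i\in\V .
\]
A \emph{motion} is any choice of initial attitudes $R_i(0)\in SO(3)$ and of bounded measurable functions $\omega_i$. The motion is unknown. The measurements are
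\begin{align}
dy_i&=\omega_i\,dt+\sqrt q\,dW_i, &&i\in\V,\label{gyro}\\
dY_{ij}&=R_i^\top R_j\,dt+\sqrt r\,dV_{ij}, &&(i,j)\in\mathcal E,\label{rel}
\end{align}
where $q,r>0$. The processes $W_i$ and $V_{ij}$ are standard Brownian motions in $\mathbb R^3$ and $\mathbb R^{3\times3}$. They are independent, except that $V_{ji}=V_{ij}^\top$.

\begin{assumption}\label{a1}
Agent $i$ measures $y_i$ and $Y_{ij}$, $j\in\mathcal N_i$. Neighbors exchange their internal states without error, and the agents share a clock. The graph and the noise intensities are known at the design stage.
\end{assumption}
\begin{assumption}\label{a2}
The graph $\G$ is connected, and its degrees are at most $\Delta$.
\end{assumption}
\begin{assumption}\label{a3}
For some $c\in(0,1]$ and $D>1$, one has $|\Bl(i,\rho)|\ge\min\{N,c\rho^D\}$ for all $i\in\V$ and all integers $\rho\ge1$.
\end{assumption}
Square grids and complete binary trees satisfy Assumptions \ref{a2} and \ref{a3} with $\Delta,c,D$ independent of $N$. Chains do not.

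Given estimates $\hat R_i\in SO(3)$, let $\tilde R_i:=R_i\hat R_i^\top$. Our goal is a distributed observer that keeps all $\tilde R_i(t)$ close to one constant rotation, as accurately and for as long as possible, with guarantees that do not deteriorate as $N$ grows. A measure of performance that does not refer to any particular constant rotation is
\[
\err[s,t]:=\max_{i,j\in\V}\ \sup_{s',t'\in[s,t]}\E|\tilde R_j(s')^\top\tilde R_i(t')|_I^2 .
\]

\begin{rmk}
A linearized calculation indicates why a new observer is needed. Consider the continuous observer of \cite{BT} on a tree with incidence matrix $H$. Along each principal axis of its gain, the linearized error obeys
\[
dx=-kHH^\top x\,dt+\sqrt q\,dw+k\sqrt{r/2}\,H\,dv,
\]
up to a further independent noise. Here $k>0$, and $w,v$ are independent standard Brownian motions. The stationary variance of $x_i-x_j$ is therefore at least
\[
\frac{q\,d(i,j)}{2k}+\frac{kr}{2}\ge\sqrt{qr\,d(i,j)} .
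\]
Whatever the gain, this is unbounded on every growing family of trees of bounded degree.
\end{rmk}

\section{Distributed Attitude Estimation}\label{s4}
\subsection{Generic Hybrid Attitude Observer}
Set
\[
h:=\sqrt{r/q},\qquad \varepsilon:=\sqrt{qr}=qh=r/h,\qquad t_n:=nh .
\]
Fix any agent $o\in\V$. Let $\mathcal A$ be a finite set of labels with a distinguished element $a_*$, and let $\mathcal X\subset\V\times\mathcal A$ contain $\V\times\{a_*\}$. Agent $i$ stores a matrix $X_i^a\in\mathbb R^{3\times3}$ for each $(i,a)\in\mathcal X$. The \emph{gains} are row-stochastic matrices $P_1,P_2,\dots$ on $\mathcal X$ such that $P_n(i,a;j,b)=0$ unless $j\in\mathcal N_i\cup\{i\}$.

During flows, each agent integrates its gyro in the Stratonovich sense and averages its relative measurements:
\begin{align}
dQ_i&=Q_i[\circ\,dy_i]^\times,\qquad Q_i(0)=I,\label{obs1}\\
Z_{ji}(n)&=\frac1h\int_{t_{n-1}}^{t_n}Q_j\,dY_{ji}\,Q_i^\top,\qquad j\in\mathcal N_i .\label{obs2}
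\end{align}
Put $Z_{ii}(n):=I$. At time $t_n$, the stored matrices jump to
\begin{equation}\label{obs3}
X_i^a(n)=e^{qh}\sum_{(j,b)\in\mathcal X}P_n(i,a;j,b)X_j^b(n-1)Z_{ji}(n).
\end{equation}
Initially $X_i^a(0)=0$ for $i\ne o$, and all $X_o^a(0)$ equal one arbitrary rotation $\hat R_o(0)$. The attitude estimate is
\begin{equation}\label{obs4}
\hat R_i(t)=\Pi\big(X_i^{a_*}(n)\big)Q_i(t),\qquad t_n\le t<t_{n+1}.
\end{equation}
It belongs to $SO(3)$ at all times. The common constant rotation will be $R_c:=R_o(0)\hat R_o(0)^\top$.

For $x\in\mathcal X$ and $n\ge0$, the \emph{walk $(x,n)$} is the Markov chain that starts at $x$ and takes $n$ steps with the transition matrices $P_n,P_{n-1},\dots,P_1$. It traces information backward in time, and it is only a tool for design and analysis. Let $\gamma_m$ be the agent at which the walk is located after $m$ steps, and let $p_m(v):=\Pb(\gamma_m=v)$.

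\begin{cnd}\label{cond}
There are $K,\Lambda\ge1$ and an integer $n_*$ such that:
\begin{enumerate}[i)]
\item every walk $(x,n)$ satisfies $\sum_{m=0}^n\|p_m\|^2\le K(\Lambda+n/N)$;
\item every walk $((i,a_*),n)$ with $n\ge n_*$ satisfies $p_n(o)\ge1/2$.
\end{enumerate}
\end{cnd}

\begin{thm}\label{th:gen}
Under Assumptions \ref{a1}--\ref{a2} and Condition \ref{cond}, the observer \eqref{obs1}--\eqref{obs4} satisfies
\[
\E|R_c^\top\tilde R_i(t)|_I^2\le C\Delta^2K\Big(\Lambda\sqrt{qr}+\frac{qt}{N}\Big)
\]
for every motion, every $i\in\V$ and every $t\ge n_*h$. Here $C$ is an absolute constant.
\end{thm}
\begin{proof}
Let $t_n\le t<t_{n+1}$ and $\chi:=(\Delta^2+1)K(\Lambda+n/N)$. Since $\varepsilon n\le qt$, it suffices to bound the error by $C\varepsilon\chi$. As $|\cdot|_I\le1$, we may assume that $29\varepsilon\chi\le1/2$.

\emph{Error dynamics.} Define $d\tilde W_i:=R_i\,dW_i$ and $d\tilde V_{ji}:=R_j\,dV_{ji}R_i^\top$. These processes have the same joint law as the $W_i$ and $V_{ji}$. The rotations $\Theta_i:=R_iQ_i^\top$ satisfy
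\[
d\Theta_i=-\sqrt q\,[\circ\,d\tilde W_i]^\times\Theta_i=-\sqrt q\,[d\tilde W_i]^\times\Theta_i-q\Theta_i\,dt .
\]
Thus, for $s\le s'$, the rotation $\Gamma_i(s,s'):=\Theta_i(s)\Theta_i(s')^\top$ depends only on the increments of $\tilde W_i$ on $[s,s']$, and its mean is $e^{-q(s'-s)}I$. Put
\begin{align*}
\bar X_i^a(l)&:=R_cX_i^a(l)\Theta_i(t_l)^\top,\\
G_{ji}(l)&:=e^{qh}\Theta_j(t_{l-1})Z_{ji}(l)\Theta_i(t_l)^\top .
\end{align*}
Then $\bar X_o^a(0)=I$, and \eqref{obs3} becomes
\begin{equation}\label{barX}
\bar X_i^a(l)=\sum_{(j,b)}P_l(i,a;j,b)\bar X_j^b(l-1)G_{ji}(l).
\end{equation}
Moreover, $G_{ii}(l)=e^{qh}\Gamma_i(t_{l-1},t_l)$, and for $j\in\mathcal N_i$ the matrix $G_{ji}(l)$ equals
\[
\frac{e^{qh}}h\int_{t_{l-1}}^{t_l}\Gamma_j(t_{l-1},s)\big(I\,ds+\sqrt r\,d\tilde V_{ji}(s)\big)\Gamma_i(s,t_l).
\]
Given the $\tilde W$'s, the noise term is a Wiener integral. It follows that $\E G_{ji}(l)=I$ and, since $\varepsilon\le1$, that
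\[
\tfrac13\E\|G_{ji}(l)\|_F^2\le e^{2\varepsilon}(1+3\varepsilon)\le1+29\varepsilon .
\]
The families $(G_{ji}(l))_{j,i}$ are independent for different $l$. For $U\in SO(3)$, replacing $\tilde W_i$ by $U\tilde W_i$ and $\tilde V_{ji}$ by $U\tilde V_{ji}U^\top$ preserves the law and conjugates every $G_{ji}(l)$ by $U$. A matrix that commutes with all rotations is scalar. With the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{pair}
\E[G_{ji}(l)G_{j'i'}(l)^\top]=zI,\qquad |z|\le1+29\varepsilon .
\end{equation}
If $\{i,j\}$ and $\{i',j'\}$ are disjoint, then $z=1$ by independence.

\emph{Expansion over paths.} Let $\gamma,\gamma'$ be independent copies of the walk $((i,a_*),n)$, and write $\bar X:=\bar X_i^{a_*}(n)$. Iterating \eqref{barX} gives
\[
\bar X=\E_\gamma\big[\mathbf 1_{\{\gamma_n=o\}}G_{\gamma_n\gamma_{n-1}}(1)\cdots G_{\gamma_1\gamma_0}(n)\big].
\]
Hence $\E\bar X=pI$, where $p:=p_n(o)\ge1/2$. Call $m\in\{0,\dots,n-1\}$ an \emph{encounter} if $d(\gamma_m,\gamma_m')\le2$, and let $\Xi$ be the number of encounters. If $m$ is not an encounter, the next steps of the two walks involve disjoint sets of agents. Applying \eqref{pair} for $l=n,\dots,1$ yields
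\begin{equation}\label{var}
\begin{aligned}
\E\|\bar X-pI\|_F^2&=\E\operatorname{tr}(\bar X\bar X^\top)-3p^2\\
&\le3\,\E\big[(1+29\varepsilon)^\Xi-1\big].
\end{aligned}
\end{equation}

\emph{Counting encounters.} We use the argument of Khas'minskii \cite{Kh}. The symmetric matrix $(\mathbf 1_{\{d(v,v')\le2\}})$ has row sums at most $\Delta^2+1$, so its operator norm is at most $\Delta^2+1$. By Condition \ref{cond}(i) and the Cauchy--Schwarz inequality, the expected number of remaining encounters is at most $\chi$, from any pair of states at any time. Conditioning successively at $m_1<\dots<m_k$, we get
\[
\E\binom{\Xi}{k}=\sum_{m_1<\dots<m_k}\Pb(\text{all }m_j\text{ are encounters})\le\chi^k .
\]
The right side of \eqref{var} is thus at most $3\sum_{k\ge1}(29\varepsilon\chi)^k\le174\varepsilon\chi$.

\emph{Conclusion.} Since $\tilde R_i(t)=\Theta_i(t)\Pi(X_i^{a_*}(n))^\top$, inequality \eqref{proj} gives
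\[
\|\tilde R_i(t)-R_c\|_F\le\|\Theta_i(t)-\Theta_i(t_n)\|_F+4\|\bar X-pI\|_F .
\]
The first term has second moment $6(1-e^{-q(t-t_n)})\le6\varepsilon$, and the claim follows.
\end{proof}

\begin{rmk}
Condition \ref{cond}(i) requires the walk to spread quickly from \emph{every} state. A simple random walk fails this test with bounded $K\Lambda$ even on square grids, where $\|p_m\|^2$ is of order $1/m$ for $1\le m\le N$. The walk constructed below crosses long distances in a directed way. On its way it makes detours at all smaller scales, so that two copies that meet soon fall out of step.
\end{rmk}

\subsection{Multiscale Gain Design}
\subsubsection{Spanning Tree}
We will work on a spanning tree $\Tr$ such that, for some $\kappa\ge1$ and $\beta\in(0,1]$,
\begin{equation}\label{treegrowth}
|\Bl_\Tr(v,\kappa x^\beta)|\ge x\quad\text{for all }v\in\V,\ x\in[1,N].
\end{equation}
Every spanning tree satisfies \eqref{treegrowth} with $\kappa=\beta=1$. The next lemma does better by repeated clustering and contraction, a device familiar from \cite{AKPW}.

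\begin{lem}\label{lem:tree}
Under Assumption \ref{a3}, some spanning tree satisfies \eqref{treegrowth} with $\beta<1$, where $\kappa$ and $\beta$ depend only on $c$ and $D$.
\end{lem}
\begin{proof}
Fix an integer $p$ with $a:=pD/(p+1)-1>0$. Set $c_1:=c\,5^{-1-a}$, $e_0:=1$ and $e_{k+1}:=5e_k^{p+1}$. We construct increasing spanning forests $F_k$ with two properties: every path in $F_k$ has at most $e_k$ vertices, and every component has at least $\min\{N,c_1e_k^{1+a}\}$ vertices. The forest $F_0$ has no edges.

Given $F_k$, contract its components in $\G$. In the contracted graph, choose a maximal set of centers at mutual distances greater than $2e_k^p$, and grow a breadth-first forest from all centers simultaneously. Each of its trees has depth at most $2e_k^p$ and contains the ball of radius $e_k^p$ about its center. Obtain $F_{k+1}$ by adding to $F_k$ one edge of $\G$ for each edge of this forest. Paths in $F_{k+1}$ have at most $(4e_k^p+1)e_k\le e_{k+1}$ vertices. Each component contains a ball of $\G$ of radius $e_k^p$, and $c\,e_k^{pD}=c_1e_{k+1}^{1+a}$. Both properties therefore persist. For large $k$, the forest $F_k$ is a fixed spanning tree $\Tr$.

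Let $\rho$ be an integer with $e_k\le\rho<e_{k+1}$. If $\Bl_\Tr(v,\rho)\ne\V$, then some path of $\Tr$ with $\rho$ vertices starts at $v$. It meets at least $\rho/e_k$ components of $F_k$, all contained in $\Bl_\Tr(v,2\rho)$. Since $e_k\ge(\rho/5)^{1/(p+1)}$, in either case
\[
|\Bl_\Tr(v,2\rho)|\ge\min\{N,\ c_1\rho\,(\rho/5)^{a/(p+1)}\}.
\]
This gives \eqref{treegrowth} with $1/\beta=1+a/(p+1)$.
\end{proof}

\subsubsection{Scales, Cells and Stations}
Let $\Tr$ satisfy \eqref{treegrowth}, and root it at $o$. Fix parameters
\begin{equation}\label{par}
\tau>\frac{1+\beta}2,\qquad 1<\theta\le2,\qquad \lambda:=\theta^2\tau-1\ne0 .
\end{equation}
In the rest of this subsection, $C\ge1$ denotes constants that depend only on $\Delta,\kappa,\beta,\tau,\theta$ and may change from line to line.

Let $\bar N:=(2\Delta+4)^{1/(\theta-1)}$. Let $L$ be the largest positive integer with $N^{\theta^{1-L}}\ge\bar N$, or $L:=1$ if there is none. Define $N_0=\rho_0=T_0:=1$ and, for $1\le k\le L$,
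\[
N_k:=N^{\theta^{k-L}},\quad \rho_k:=2\lceil\kappa N_k^\beta\rceil+1,\quad T_k:=N_k^\tau .
\]
Then $N_L=N$ and $N_k^\beta\le\rho_k\le5\kappa N_k^\beta$. Also $2\le N_1\le\bar N^\theta$, so $N_k\ge2^{\theta^{k-1}}$ for $k\ge1$. Consequently, for any fixed $\delta>0$ and $b\ge1$,
\begin{equation}\label{sums}
\begin{gathered}
N_{k-1}^\theta\le N_k\le CN_{k-1}^\theta,\\
\sum_{k=0}^Lb^kN_k^{-\delta}\le C,\qquad \sum_{j=0}^kN_j^\delta\le CN_k^\delta ,
\end{gathered}
\end{equation}
where the last two constants may also depend on $\delta$ and $b$.

\begin{lem}\label{lem:cells}
For $0\le k\le L$ there are a partition of $\Tr$ into subtrees, called $k$-cells, and a set $\mathcal S_k$ of roots of $k$-cells, called $k$-stations, with the following properties.
\begin{enumerate}[i)]
\item Every $k$-cell $A$ satisfies $N_k\le|A|\le(\Delta+2)N_k$, and its vertical paths have fewer than $2\rho_k$ vertices.
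\item Every vertical path with $2\rho_k$ vertices contains a $k$-station.
\item For $j\le k$, a vertical path with at most $2\rho_k$ vertices contains at most $3\rho_k/\rho_j$ $j$-stations.
\end{enumerate}
The $0$-cells are the single agents, $\mathcal S_0=\V$, and the only $L$-cell is $\V$.
\end{lem}
\begin{proof}
The case $k=0$ is immediate. For $k\ge1$, let $\mathcal S_k$ consist of $o$ and of all vertices whose depth is a multiple of $\rho_k$ and which have a descendant at distance $\rho_k-1$. The spacing of these depths gives (iii). On a downward path $v_0,\dots,v_{2\rho_k-1}$, one of $v_1,\dots,v_{\rho_k}$ is a station. This gives (ii).

Cut the edge above each station other than $o$. By the last observation, no resulting piece contains a vertical path with $2\rho_k$ vertices. The piece of a station $v$ contains all descendants of $v$ within distance $\rho_k-1$. It therefore contains a ball of $\Tr$ of radius $(\rho_k-1)/2$. The center of this ball is $o$ if $v=o$, and otherwise the midpoint of a downward path of length $\rho_k-1$ from $v$. By \eqref{treegrowth}, every piece has at least $N_k$ vertices.

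While a piece has more than $(\Delta+2)N_k$ vertices, take a deepest vertex with at least $N_k$ descendants in it, and detach these descendants as a new piece. They number at most $1+\Delta N_k$, so more than $N_k$ vertices remain. The final pieces are the $k$-cells.
\end{proof}

The partitions at different levels need not be nested. We say that a $(k-1)$-cell $B$ \emph{belongs} to the $k$-cell $A$ that contains its root. Let $w_A$ be the probability distribution on the cells belonging to $A$ with $w_A(B)$ proportional to $|A\cap B|$.

A $(k-1)$-cell that meets $A$ without belonging to it contains the root of $A$. There is at most one such cell, and there is none if $k=1$. Set $\delta_1:=0$ and, for $k\ge2$, $\delta_k:=(\Delta+2)N_{k-1}/N_k$. The choice of $\bar N$ ensures $\delta_k\le1/2$. The cells belonging to $A$ thus cover at least $(1-\delta_k)|A|$ of its vertices, and
\begin{equation}\label{weights}
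w_A(B)\le(1+2\delta_k)\,|B|/|A| .
\end{equation}

\subsubsection{The Walk and the Gains}
We define recursively the \emph{excursion} of a $k$-cell $A$, also called a $k$-excursion. It is a random path that starts and ends at the root of $A$. A $0$-excursion is one step that stays in place. For $k\ge1$, there are three phases.
\begin{itemize}
\item \emph{Down.} Draw a target $B$ from $w_A$, and travel from the root of $A$ to the root of $B$.
\item \emph{Rest.} Perform an excursion of $B$. Then toss a coin that says ``stop'' with probability $T_{k-1}/T_k$. Repeat until it does.
\item \emph{Up.} Travel back to the root of $A$.
\end{itemize}
A \emph{travel of level $k$} follows a vertical path, crossing each edge in one step. After each arrival at a vertex $v$, it goes through $j=1,\dots,k-1$ in increasing order. Whenever $v\in\mathcal S_j$, it performs an excursion of the $j$-cell rooted at $v$. These are its \emph{station excursions}. All draws and tosses are independent.

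An excursion is \emph{open} after a step if this step is part of it. The open excursions are nested and have distinct levels. The \emph{label} after a step is the word in
\[
\mathcal A:=\{\text{none},\text{down},\text{rest},\text{up}\}^L
\]
whose $k$th letter is the phase of the open $k$-excursion that contains this step, if there is such an excursion. Let $a_*:=(\text{none},\dots,\text{none},\text{up})$.

Set $s_0:=0$ and $s_k:=C_0N_k^{\theta\tau}$ for $1\le k\le L$, where the constant $C_0\ge1$ will be fixed in Proposition \ref{pro:return}. The walk from $(i,a_*)$ behaves as if it had just arrived at $i$ in the up phase of an $L$-excursion. This \emph{initial travel} takes it to $o$. From then on it performs consecutive excursions of cells rooted at $o$, which we call \emph{loops}. A loop that starts with $s\ge1$ steps left has level
\[
\ell(s):=\max\{k\le L: s_k\le s\}.
\]
The levels of successive loops are thus nonincreasing. The walk stops when no steps are left. In the analysis we let unfinished excursions run to their end, which does not affect the first $n$ steps.

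Let $\mathcal X$ be the set of pairs (agent, label) that can be reached from $\V\times\{a_*\}$ when loops of any level are allowed.

\begin{lem}\label{lem:markov}
The pair (agent, label) is a Markov chain on $\mathcal X$. Its transition matrix $P_s$, when $s$ steps are left, depends on $s$ only through $\ell(s)$. Moreover, $|\mathcal A|\le4(\log_2N)^{\log_\theta4}$.
\end{lem}
\begin{proof}
Consider the open excursions of positive level. The innermost one has a cell that contains the current agent. Each of the others has a cell that contains the root of the next inner cell, and this root is the point that it has reached. So the agent and the label determine all these cells and points.

They also determine how each open excursion resumes. In a rest phase, the target is the next inner cell (the current agent, at level one), and future coins are independent of the past. In a travel, the station excursions still to be performed at the point reached are those of level higher than that of the next inner open excursion, or all of them if there is none. An up phase has a known destination. In a down phase, the past reveals only that the root of the target descends from the point reached. The conditional law of the target is therefore $w_A$ conditioned on this event.

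The number of steps left is consulted only when a loop starts. Finally, $N_1\ge2$ gives $\theta^{L-1}\le\log_2N$, which bounds $|\mathcal A|=4^L$.
\end{proof}

We use the matrices $P_s$ of Lemma \ref{lem:markov} as the gains in \eqref{obs3}.

\subsubsection{Verification of Condition \ref{cond}}
The \emph{occupation} of a random collection of steps is the function on $\V$ that gives the expected number of these steps ending at each vertex. Let $\mu_A$ be the occupation of an excursion of $A$, and let $\xi_A$ be its duration.

\begin{lem}\label{lem:occ}
For every nonnegative function $f$ on the $k$-cells,
\begin{equation}\label{occ}
\Big\|\sum_Af(A)\mu_A\Big\|\le CT_k\|f\|_k,\quad \|f\|_k^2:=\sum_A\frac{f(A)^2}{|A|}.
\end{equation}
A $k$-excursion, and a travel of level $k$ with at most $2\rho_k$ arrivals, each have an occupation of norm at most $CT_k/\sqrt{N_k}$. Their durations have $L^2$ norm at most $C^kT_k$.
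\end{lem}
\begin{proof}
A travel step that arrives at $v$ has the same occupation and duration as a $0$-excursion at $v$. We count it as a station excursion of level $0$. Let $g_k$ be the best constant in place of $C$ in \eqref{occ} at level $k$, so that $g_0=1$. Put $\alpha:=\tau-(1+\beta)/2>0$.

The rest phases contribute $(T_k/T_{k-1})\sum_Bf'(B)\mu_B$, where $f'(B):=f(A)w_A(B)$ and $A$ is the unique cell to which $B$ belongs. By \eqref{weights},
\[
\|f'\|_{k-1}^2=\sum_Af(A)^2\sum_B\frac{w_A(B)^2}{|B|}\le(1+2\delta_k)\|f\|_k^2 .
\]
This contribution has norm at most $(1+\delta_k)g_{k-1}T_k\|f\|_k$.

Next consider the station excursions of level $j<k$ in one of the two travel phases. For $v\in A$, let $\pi(v)$ be the probability that this phase of the excursion of $A$ arrives at $v$. By Lemma \ref{lem:cells},
\[
\sum_{v\in A\cap\mathcal S_j}\pi(v)^2\le\sum_{v\in A\cap\mathcal S_j}\pi(v)\le3\rho_k/\rho_j .
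\]
Give the weight $f(A)\pi(v)$ to the $j$-cell rooted at $v\in A\cap\mathcal S_j$. The squared $\|\cdot\|_j$ norm of these weights is at most
\[
\frac{3\rho_k}{\rho_jN_j}\sum_Af(A)^2\le C\Big(\frac{N_k}{N_j}\Big)^{1+\beta}\|f\|_k^2 .
\]
This contribution thus has norm at most $Cg_j(N_j/N_k)^\alpha T_k\|f\|_k$. Summing over $j$ and using \eqref{sums}, we obtain
\[
g_k\le\Big(1+\delta_k+C(N_{k-1}/N_k)^\alpha\Big)\max_{j<k}g_j .
\]
Since $N_{k-1}/N_k\le N_k^{-(1-1/\theta)}$, the product of these factors is bounded by \eqref{sums}. This proves \eqref{occ}. Taking for $f$ the indicator of one cell gives $\|\mu_A\|\le CT_k/\sqrt{N_k}$.

For a travel with at most $2\rho_k$ arrivals, \eqref{occ} and Lemma \ref{lem:cells} bound the norm of the occupation by
\[
C\sum_{j<k}T_j\Big(\frac{\rho_k}{\rho_jN_j}\Big)^{1/2}\le CN_k^{\beta/2}\sum_{j<k}N_j^\alpha\le\frac{CT_k}{\sqrt{N_k}} .
\]

Finally, let $x_k$ be the maximum of $\|\xi_A\|_{L^2}/T_k$ over the $k$-cells, so that $x_0=1$. The number of repetitions in a rest phase is independent of their durations, and its second moment is at most $2(T_k/T_{k-1})^2$. By Minkowski's inequality, the duration of this phase has $L^2$ norm at most $\sqrt2\,x_{k-1}T_k$. For a travel, the corresponding bound is
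\[
\sum_{j<k}\frac{3\rho_k}{\rho_j}x_jT_j\le CT_k\max_{j<k}x_j ,
\]
by \eqref{sums} and $\tau>\beta$. Induction gives $x_k\le C^k$.
\end{proof}

The constant in \eqref{occ} does not grow with $k$. This is what will produce the optimal drift $q/N$. The next lemma shows that an excursion also spreads the walk in time.

\begin{lem}\label{lem:time}
For every $k$-cell $A$ and every $m$, one has $\Pb(\xi_A=m)\le1/T_k$. Likewise, the probability that some loop of level at least $k$, begun during a given walk, ends at time $m$ is at most $1/T_k$.
\end{lem}
\begin{proof}
The case $k=0$ is trivial. Define \emph{core steps} recursively. The single step of a $0$-excursion is its core step. The core steps of any other excursion are those of the excursions in its rest phase.

We reorder the random draws without changing their law. First, draw the whole up phase of each excursion as soon as its target is drawn. Second, a core step of a $k$-excursion lies in nested rest phases of levels $1,\dots,k$. Toss the next coin of each of these levels right after that step, and discard the coins above the lowest one that does not say ``stop''. The step is the last core step exactly when all $k$ coins say ``stop''. Given everything drawn earlier, this has probability $\prod_{j=1}^kT_{j-1}/T_j=1/T_k$.

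The \emph{deadline} of a core step is its time plus the durations of the $k$ pending up phases. It is known before the coins are tossed, and the excursion ends at the deadline of its last core step. Deadlines increase strictly from one core step to the next. Indeed, each pending up phase is either performed in between or still pending, and the next core step takes one unit of time. Hence at most one core step has deadline $m$, and
\[
\Pb(\xi_A=m)=\frac1{T_k}\sum_{l\ge1}\Pb(\text{core step $l$ has deadline }m)\le\frac1{T_k}.
\]
Deadlines also increase strictly from one loop to the next, and the level of a loop is known at its start. The same computation, applied to the core steps of all loops of level at least $k$, proves the second claim.
\end{proof}

\begin{pro}\label{pro:return}
The constant $C_0$ can be chosen, depending only on $\Delta,\kappa,\beta,\tau,\theta$, so that Condition \ref{cond}(ii) holds with $n_*=\lceil s_L\rceil$.
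\end{pro}
\begin{proof}
Let $n\ge s_L$. If $\gamma_n\ne o$, then the initial travel, or some loop of positive level, lasts longer than the number of steps left at its start. We bound these events by Lemma \ref{lem:occ}, whose constants do not involve $C_0$.

By Markov's inequality, the probability is at most $C^LT_L/s_L$ for the initial travel, and at most $\max_{k\ge1}C^kT_k/s_k$ for the first loop. A later loop of level $k$ starts when a loop of level at least $k$ ends. By Lemma \ref{lem:time}, the later loops of level $k\ge1$ contribute at most
\[
\sum_{s\ge s_k}\frac1{T_k}\cdot\frac{C^{2k}T_k^2}{s^2}\le\frac{2C^{2k}T_k}{s_k}.
\]
The total is at most $(4/C_0)\sum_kC^{2k}N_k^{-(\theta-1)\tau}$. By \eqref{sums}, it is at most $1/2$ for a suitable $C_0$.
\end{proof}

\begin{pro}\label{pro:spread}
Condition \ref{cond}(i) holds with $K=C$ and $\Lambda=\max\{1,N^\lambda\}$.
\end{pro}
\begin{proof}
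Fix a walk $(x,n)$. For a random collection of its steps, let $f(m,v)$ be the probability that step $m$ is in the collection and ends at $v$. Call $(\sum_{m,v}f(m,v)^2)^{1/2}$ the \emph{size} of the collection. Size is subadditive, and it is at most the average of the conditional sizes under any conditioning. Since $\|p_0\|=1$, it suffices to show that all steps together have size at most $C(\sqrt\Lambda+\sqrt{n/N})$. We will use that, by \eqref{sums},
\begin{equation}\label{lam}
\sum_{k=0}^LN_k^{\lambda/2}\le C\sqrt\Lambda .
\end{equation}

Let $\zeta$ be the time at which all excursions open in $x$ have ended. Here the initial travel counts as an open $L$-excursion. Up to time $\zeta$, the number of steps left is not consulted. Call an excursion \emph{new} if it is not open in $x$. For $1\le k\le L$, let $\sigma_k$ be the time at which the first new $k$-excursion ends, or $\zeta$ if none ends by time $\zeta$. Every $(k+1)$-excursion contains a $k$-excursion, and no $L$-excursion lies inside another excursion. Hence
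\[
0=:\sigma_0\le\sigma_1\le\dots\le\sigma_L=\zeta .
\]

\emph{Step 1: occupation up to $\sigma_k$.} Put $\nu:=\tau-1/(2\theta)>0$. We claim that, for $1\le k\le L$, the occupation of the steps $1,\dots,\sigma_k$ has norm at most $CN_k^\nu$.

Consider first a $j$-excursion open in $x$, with $1\le j\le k$. Apart from the next inner open excursion, what remains of it consists of parts of two travels and of further excursions of its target. The expected number of the latter is at most $T_j/T_{j-1}$. Conditioning on the target and applying Lemma \ref{lem:occ}, we bound the norm of its occupation by
\[
\frac{CT_j}{\sqrt{N_j}}+\frac{CT_j}{\sqrt{N_{j-1}}}\le CN_j^\nu .
\]
The sum over $j\le k$ is at most $CN_k^\nu$.

Call a step \emph{high} if it is one of the edge crossings along the path of a travel of level greater than $k$. The steps up to $\sigma_k$ that are not yet accounted for fall into three groups:
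\begin{enumerate}[a)]
\item high steps, with the station excursions of level below $k$ that they trigger;
\item station excursions of level below $k$ that are pending in $x$ at the point reached by the innermost open excursion of level greater than $k$;
\item at most one new $k$-excursion.
\end{enumerate}

Before $\sigma_k$, no high upward step can follow a high downward step. Indeed, between two such steps a rest phase of level greater than $k$ is performed in full, and it contains a new $k$-excursion. Excursions of level at most $k$ return to their starting points. The high steps therefore trace an upward path followed by a downward path.

A high step that arrives at a $k$-station triggers a $k$-excursion before any further high step, because station excursions are performed in increasing order. By Lemma \ref{lem:cells}(ii), each of the two paths thus has at most $2\rho_k$ arrivals.

Each new excursion has its usual law given the past at its start. So the occupation of groups (a)--(c) is dominated by an average of sums of the occupations of three travels of level $k$, each with at most $2\rho_k$ arrivals, and of one $k$-excursion. By Lemma \ref{lem:occ}, its norm is at most $CT_k/\sqrt{N_k}\le CN_k^\nu$. This proves the claim.

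\emph{Step 2: the steps up to $\zeta$.} For $0\le k<L$, put
\[
f_k(m,v):=\Pb(\gamma_m=v,\ \sigma_k<m\le\sigma_{k+1})
\]
and $\bar f_k(v):=\sum_mf_k(m,v)$. We claim that
\begin{equation}\label{flat}
f_k(m,v)\le\bar f_k(v)/T_k .
\end{equation}
This is trivial for $k=0$. For $k\ge1$, the interval $(\sigma_k,\sigma_{k+1}]$ is empty unless a new $k$-excursion starts before $\zeta$. Condition on the history up to the start of the first one. Its duration is then independent of the finite sequence $(\gamma_{\sigma_k+l})_{1\le l\le\sigma_{k+1}-\sigma_k}$. By Lemma \ref{lem:time}, the event $\sigma_k=m-l$ has conditional probability at most $1/T_k$. Summing over $l$ and averaging over the history proves \eqref{flat}.

By \eqref{flat}, Step 1 and \eqref{sums},
\[
\sum_{m,v}f_k(m,v)^2\le\frac{\|\bar f_k\|^2}{T_k}\le\frac{CN_{k+1}^{2\nu}}{N_k^\tau}\le CN_k^{(2\theta-1)\tau-1}.
\]
The last exponent is at most $\lambda$, since $2\theta-1\le\theta^2$. By \eqref{lam}, the steps up to $\zeta$ have size at most $C\sqrt\Lambda$, uniformly in $x$.

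\emph{Step 3: the loops after $\zeta$.} For the first such loop, condition on $\zeta$ and on the state after its first step. Step 2 applies to what remains, so this loop has size at most $1+C\sqrt\Lambda$.

Let $b_k(m)$ be the probability that a later loop of level $k$ starts at time $m$. Lemma \ref{lem:time} gives $b_k(m)\le1/T_k$. Moreover, $b_k(m)$ vanishes unless $m<n$ and $\ell(n-m)=k$. The number $M_k$ of such times satisfies $M_L\le n$ and, for $k<L$,
\[
M_k\le s_{k+1}\le CN_k^{1+\lambda}.
\]
Let $A$ be the $k$-cell rooted at $o$. For the later loops of level $k$, the sequence $f(\cdot,v)$ is the convolution of $b_k$ with a nonnegative sequence whose sum is $\mu_A(v)$. By Young's inequality and Lemma \ref{lem:occ}, these loops have size at most
\[
\frac{\sqrt{M_k}}{T_k}\,\|\mu_A\|\le C\sqrt{M_k/N_k}.
\]
By \eqref{lam}, the sum over $k$ is at most $C(\sqrt\Lambda+\sqrt{n/N})$. Together with Step 2, this proves the proposition.
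\end{proof}

\subsection{Accuracy of the Observer}
We can now state the main result.

\begin{thm}\label{th:main}
Suppose that Assumptions \ref{a1} and \ref{a2} hold, and let $o$ be any agent.
\begin{enumerate}[i)]
\item Under Assumption \ref{a3}, there are constants $C,\delta>0$, depending only on $\Delta,c,D$, with the following property. The observer \eqref{obs1}--\eqref{obs4} admits gains with $|\mathcal A|\le4(\log_2N)^C$ and an acquisition time $t_*=n_*h\le CN^{1-\delta}h$ such that
\begin{equation}\label{main}
\E|R_c^\top\tilde R_i(t)|_I^2\le C\Big(\sqrt{qr}+\frac{qt}N\Big)
\end{equation}
for every motion, every $i\in\V$ and every $t\ge t_*$.
\item Without Assumption \ref{a3}, for every $\eta\in(0,1]$ the same holds with $t_*\le CN^{1+\eta}h$ and with the bound $C(N^\eta\sqrt{qr}+qt/N)$. Here $C$ depends only on $\Delta$ and $\eta$.
\end{enumerate}
\end{thm}
\begin{proof}
For (i), take the tree of Lemma \ref{lem:tree}. Since $\beta<1$, we can choose $\tau<1$ and then $\theta$ in \eqref{par} so that $\lambda<0$. Propositions \ref{pro:return} and \ref{pro:spread} give Condition \ref{cond} with $\Lambda=1$ and $n_*\le CN^{\theta\tau}$, where $\theta\tau<1$.

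For (ii), take any spanning tree, $\kappa=\beta=1$ and $\tau=\theta=(1+\eta)^{1/3}$. Then $\lambda=\eta$, and Condition \ref{cond} holds with $\Lambda=N^\eta$ and $n_*\le CN^{1+\eta}$.

In both cases, Theorem \ref{th:gen} gives the error bound and Lemma \ref{lem:markov} bounds $|\mathcal A|$.
\end{proof}

\begin{rmk}
A single gyro loses its frame after a time of order $1/q$. By \eqref{main}, once $\sqrt{qr}$ is below a threshold that does not depend on $N$, the network holds its frame for a time of order $N/q$. The motions may be arbitrarily fast, and no initial alignment is required. Agent $o$ needs no absolute sensor, since it only selects the constant $R_c$.
\end{rmk}

\section{Fundamental Limits}\label{s5}
In this section, an \emph{estimator} is any measurable function of all the measurements \eqref{gyro}--\eqref{rel}, past and future, of all agents. The proof combines Le Cam's two-point method \cite{Tsy} with a slowly varying twist of Mermin--Wagner type \cite{MW}, applied in space and time.

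\begin{thm}\label{th:lower}
There is an absolute constant $c_0>0$ with the following property. Under Assumption \ref{a2}, for every estimator, all $0\le s\le t$ and all distinct $i,j\in\V$, some motion gives
\[
\err[s,t]\ge c_0\min\Big\{1,\ \frac{\sqrt{qr}}\Delta\,\Sigma_{ij}+\frac{q(t-s)}N\Big\},
\]
where $\Sigma_{ij}:=\sum_{\rho=1}^{d(i,j)}1/|\Bl(i,\rho)|$.
\end{thm}
\begin{proof}
Let $u_v:[0,\infty)\to\mathbb R$, $v\in\V$, be Lipschitz functions with $u_i(t)-u_j(s')=1$ for some $s'\in[s,t]$. Counting each edge once, put
\[
J:=\int_0^\infty\Big(\frac1q\sum_v\dot u_v^2+\frac2r\sum_{(v,v')\in\mathcal E}(u_v-u_{v'})^2\Big)dt'
\]
and $\vartheta:=\min\{1,J^{-1/2}\}$. We compare two motions. In the first, $R_v\equiv I$. In the second, $R_v$ is the rotation by the angle $\vartheta u_v$ about a fixed axis.

A rotation by an angle $\phi$ lies within Frobenius distance $\sqrt2|\phi|$ of $I$. Adding a deterministic drift $g$ to a standard Brownian motion gives the relative entropy $\frac12\int|g|^2$, by the Cameron--Martin formula. The relative entropy between the two laws of the measurements is thus at most $\vartheta^2J/2\le1/2$. By Pinsker's inequality, the minimum of the two laws has mass at least $1/2$.

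Observe that $\sqrt8\,|\tilde R_j(s')^\top\tilde R_i(t)|_I$ equals
\[
\|R_j(s')^\top R_i(t)-\hat R_j(s')^\top\hat R_i(t)\|_F .
\]
For given measurements, the values of $|\tilde R_j(s')^\top\tilde R_i(t)|_I$ under the two motions therefore add up to at least $\sin(\vartheta/2)\ge\vartheta/\pi$. Their squares add up to at least $\vartheta^2/(2\pi^2)$. Integrating against the minimum of the two laws shows that one of the motions gives
\begin{equation}\label{lecam}
\err[s,t]\ge\min\{1,1/J\}/(8\pi^2).
\end{equation}

If $s<t$, take $s'=s$ and let all $u_v$ rise linearly from $0$ to $1$ on $[s,t]$, and be constant elsewhere. Then $1/J=q(t-s)/N$.

For the other term, take $s'=t$. Let $b_0:=0$ and $b_k:=2^{k-1}$ for $1\le k\le m$, where $b_m\le d(i,j)<2b_m$. Define
\[
S:=\sum_{k=1}^m\frac{b_k}{|\Bl(i,b_k)|},\qquad z_k:=\frac{b_k}{S\,|\Bl(i,b_k)|}.
\]
Grouping the radii $\rho\in[b_k,2b_k)$ shows that $S\ge\Sigma_{ij}$. Let $\varphi(0)=1$, let $\varphi$ decrease linearly by $z_k$ on $[b_{k-1},b_k]$, and let $\varphi=0$ beyond $b_m$. Set
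\[
u_v(t'):=\varphi\big(\max\{d(i,v),|t'-t|/h\}\big).
\]
Then $u_i(t)=1$ and $u_j(t)=0$.

The slope of $\varphi$ on its $k$th piece is at most $2z_k/b_k$ in absolute value. This piece concerns only agents in $\Bl(i,b_k)$, during a time of at most $2b_kh$. At the two ends of an edge, the arguments of $\varphi$ either coincide or lie between the same two consecutive integers. Since $qh^2=r$, it follows that
\begin{align*}
J&\le\sum_{k=1}^m2b_kh\Big(\frac{2z_k}{b_k}\Big)^2|\Bl(i,b_k)|\Big(\frac1{qh^2}+\frac\Delta r\Big)\\
&=\frac{8(1+\Delta)}{S\sqrt{qr}} .
\end{align*}
Inserting the better of the two choices into \eqref{lecam} proves the theorem.
\end{proof}

\begin{cor}\label{cor}
\leavevmode
\begin{enumerate}[i)]
\item Under Assumptions \ref{a1}--\ref{a3}, let $t\ge t_*$, with $t_*$ as in Theorem \ref{th:main}(i). The infimum over estimators of the supremum over motions of $\err[t_*,t]$ equals
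\[
\min\{1,\ \sqrt{qr}+qt/N\}
\]
up to factors that depend only on $\Delta,c,D$. The observer of Theorem \ref{th:main}(i) attains this order.
\item On a chain or a ring, for every estimator and every $t$, some motion gives $\err[t,t]\ge(c_0/12)\min\{1,\sqrt{qr}\ln N\}$.
\end{enumerate}
\end{cor}
\begin{proof}
In (i), the upper bound follows from \eqref{main} and the triangle inequality. For the lower bound, apply Theorem \ref{th:lower} to two neighbors, for which $\Sigma_{ij}\ge1/(\Delta+1)$, and note that $qt_*/N\le C\sqrt{qr}$.

In (ii), we have $\Delta=2$ and $|\Bl(i,\rho)|\le3\rho$. Some pair has $d(i,j)\ge\lfloor N/2\rfloor$, and for it $\Sigma_{ij}\ge\frac13\ln(\lfloor N/2\rfloor+1)\ge\frac16\ln N$.
\end{proof}

\section{Application to Estimation over an Unbounded Horizon}\label{s6}
The drift term in \eqref{main} cannot be avoided if the common rotation has to stay constant. It is irrelevant when only simultaneous relative attitudes are needed, and it can be removed when one agent has an absolute sensor. In both cases it suffices to restart the observer periodically, because the drift accumulated during acquisition is only $O(\sqrt{qr})$.

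At each time $mt_*$, $m=0,1,\dots$, start a fresh copy of the observer of Theorem \ref{th:main}(i). Use its estimates on the interval $[(m+1)t_*,(m+2)t_*)$, and then discard it. At most two copies run at any time.

\begin{thm}\label{th:app}
Under Assumptions \ref{a1}--\ref{a3}, there is a constant $C$, depending only on $\Delta,c,D$, such that the restarted observer has the following properties for every motion and every $t\ge t_*$.
\begin{enumerate}[i)]
\item For all $i,j\in\V$, one has $\E|\tilde R_j(t)^\top\tilde R_i(t)|_I^2\le C\sqrt{qr}$.
\item If agent $o$ knows its attitude at the times $mt_*$ and initializes each copy with it, then $\E|\tilde R_i(t)|_I^2\le C\sqrt{qr}$ for all $i\in\V$.
\end{enumerate}
\end{thm}
\begin{proof}
At time $t$, all agents use the same copy, whose age lies in $[t_*,2t_*)$. Theorem \ref{th:main} allows arbitrary initial attitudes, so it applies to this copy with its own constant $R_c$. Since $2qt_*/N\le Cqh=C\sqrt{qr}$, we get $\E|R_c^\top\tilde R_i(t)|_I^2\le C\sqrt{qr}$ for all $i$. The triangle inequality gives (i). In case (ii), every copy has $R_c=I$.
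\end{proof}

\section{Conclusions}\label{s7}
We have determined the optimal order of the error of distributed attitude estimation under white sensor noise, on every bounded-degree network whose balls grow uniformly with an exponent greater than one. After acquisition and until saturation, this order is $\sqrt{qr}+qt/N$. A hybrid observer with polylogarithmic memory attains it. Cycles are not needed, and the obstruction on chains comes from their linear growth.

Two gaps remain. Theorem \ref{th:lower} shows that size-independent accuracy requires the sums $\sum_\rho1/|\Bl(i,\rho)|$ to be bounded, whereas our construction needs a power $D>1$. On chains, the factor multiplying $\sqrt{qr}$ is located only between $\log N$ and $N^\eta$. In addition, the constants and the exponent in the memory bound are large and have not been optimized, and we report no simulations. The gains are computed offline from the graph. Gyro biases, link failures and communication noise are not covered.

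\end{document}
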